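# The Holonomy Floor of a Vector Bundle Is Quantized

Claude

*Autonomous unpublished manuscript*

## Abstract

Observations in different fibers of a vector bundle can be averaged after transport along shortest paths to a reference fiber. Where shortest paths are not unique, the average carries a holonomy bias, which Das and Snášel bound in terms of curvature. We ask how small the worst-case bias can be made if the metric, the connection and the reference point may all be chosen freely. We show that this infimum equals the least discontinuity of a global orthonormal frame. In each dimension and rank it takes only finitely many values, all algebraic. For oriented plane bundles it is $2\cos(\pi/2N)$, where $N$ is an explicit odd integer attached to the bundle. For the tangent bundles of $S^2$, $S^4$ and $S^8$ it is $\sqrt3$, $\sqrt{5/2}$ and $3/2$. Every nontrivial bundle of rank $k$ has floor at least $\sqrt{2+c/\log^2(2k)}$, and spinor bundles attain $\sqrt{2+1/\log_2(2k)}$.

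## 1. Introduction

Suppose two analysts average the same wind readings by carrying each one to the North Pole along a shortest path. A reading at the South Pole can travel along any meridian, so the analysts may receive it pointing in opposite directions. They could try to reduce the disagreement by changing how they measure distance or carry vectors. The hairy ball theorem prevents them from removing it, but does not say how much must remain.

Das and Snášel [1] study this disagreement for a general vector bundle $E\to M$. They split the error of a transported mean into a sampling term of order $n^{-1/2}$ and a deterministic holonomy term, which they control locally by curvature times area. They also point to systems in which the connection is learned. This suggests a question that we have not found in the literature: **how far can the holonomy term be reduced by designing the geometry?**

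Curvature varies continuously, so one might expect a continuum of answers. In fact the optimal value is confined to a finite list once the dimension and rank are fixed. For wind on the Earth, the least worst-case disagreement is a rotation by exactly $120^\circ$.

**Contributions.**

- We identify the optimal floor with the least discontinuity of a global frame, by constructing a metric and connection from any such frame (Theorem 1).
- We prove that the floor is quantized in every rank (Theorem 2), and determine it for all oriented plane bundles (Theorem 3).
- We prove a gap above $\sqrt2$ that closes only polylogarithmically in the rank (Theorem 4). The classical simplex bound gives a gap of order $1/k$.
- We compute the floor for the tangent bundles of $S^2$, $S^4$ and $S^8$, and for spin bundles of rank at least four over four-manifolds (Theorem 5).

**Scope and reading guide.** The floor is a worst-case quantity, with data allowed anywhere on a closed manifold. Section 3 defines it, and Sections 4 and 5 state the main results. Section 6 gives the consequences for transported means and for the Levi–Civita connection. All proofs are in the appendix.

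## 2. Related Work

Dubins and Schwarz [2] bounded the discontinuity of odd functions between spheres, with the regular simplex of Jung's theorem as the extremal configuration. Later work relates such bounds to Vietoris–Rips complexes [3–5]. Scoccola and Perea [6] study when approximate transition functions determine a bundle. Here the transition functions are exact, and the issue is their distance from the identity.

The facts about the circle that underlie Theorem 3 are known. Its critical scales were found by Adamaszek and Adams [7]. Adams, Bush and Frick [8] determined how large a subset of the symmetric moment curve must be to surround the origin. Mémoli and Smith [9] showed that projection onto this curve has minimal discontinuity. Adams, Lagoda, Moy, Sadovek and De Saha [10] identified the weights $1,3,5,\dots$ of the circle action. We apply these ideas fiberwise, and Theorem 1 turns the outcome into a sharp statement about geodesics.

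In higher rank we borrow three further ideas. Filling spheres at the simplex scale, and studying critical configurations of the diameter, go back to Katz [11, 12]. Finiteness of semialgebraic critical values is a standard Sard-type principle [13]. Bounding a dimension by storing bits is the idea behind Nayak's bound [14]. It is also known that approximate Clifford relations force large dimension [15]; our hypotheses are only a one-sided inequality and a single null vector.

## 3. Method

Let $M$ be a closed connected smooth $d$-manifold, and let $E\to M$ be a smooth real vector bundle of rank $k$ with a bundle metric. Norms of linear maps are operator norms. The letters $c,C$ denote positive universal constants.

### 3.1 Transport ambiguity

Fix a Riemannian metric $g$, a metric connection $\nabla$ on $E$, and a reference point $x_0$. Write $P_\gamma$ for parallel transport along $\gamma$, and set
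$$
\Delta(g,\nabla,x_0)=\max_{x\in M}\ \max_{\gamma,\gamma'}\|P_\gamma-P_{\gamma'}\|,
$$
where $\gamma,\gamma'$ range over minimizing geodesics from $x$ to $x_0$. This is the section-uniform ambiguity of [1] for sections bounded by one, maximized over supports and choices of geodesics.

**Definition 1 (Holonomy floor).** $\displaystyle\Delta_*(E)=\inf_{g,\nabla,x_0}\Delta(g,\nabla,x_0)\in[0,2]$.

### 3.2 Multivalued frames

A *frame* at $x$ is a linear isometry $e:\mathbb R^k\to E_x$. A *multiframe* is a compact subset $\mathcal C$ of the frame bundle that meets every fiber. Its *width* $w(\mathcal C)$ is the largest distance $\|e-e'\|$ between two of its frames over the same point. Put
$$
\omega(E)=\inf_{\mathcal C}w(\mathcal C).
$$
Any global frame field, however discontinuous, gives a multiframe by closing its graph, and the width is then its largest jump. Thus $\omega(E)$ bounds from below the discontinuity of every rule that identifies the fibers isometrically, whether or not it uses paths.

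## 4. Main quantization results

Our first result says that nothing is lost by requiring an alignment rule to come from shortest paths.

**Theorem 1 (Geometric realization).** *We have $\Delta_*(E)=\omega(E)$. The infimum is unchanged if $x_0$ and the conformal class of $g$ are prescribed.*

This reduces the design problem to finite configurations of orthogonal matrices, which restricts the possible answers.

**Theorem 2 (Quantization).** *For each $d$ and $k$ there is a finite set of algebraic numbers that contains $\Delta_*(E)$ for every rank-$k$ bundle over every closed connected $d$-manifold. Moreover, $\Delta_*(E)=0$ exactly when $E$ is trivial, and $\Delta_*(E)=2$ exactly when $E$ is not orientable.*

In rank two the answer is explicit. Regard an oriented plane bundle as a complex line bundle $L$. Let $N(L)$ be the least odd $N\ge1$ for which
$$
V_N=L\oplus L^{\otimes3}\oplus\cdots\oplus L^{\otimes N}
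$$
has a nowhere vanishing continuous section. The real rank of $V_N$ is $N+1$, so such a section exists once $N\ge d$.

**Theorem 3 (Plane bundles).** *For every oriented plane bundle,*
$$
\Delta_*(L)=2\cos\frac{\pi}{2N(L)}.
$$
*In particular, if $M$ is oriented, $d=2\ell$ and $\int_Mc_1(L)^\ell\ne0$, then $N(L)=2\ell+1$.*

The possible holonomy angles are therefore $0,\ 2\pi/3,\ 4\pi/5,\ 6\pi/7,\dots$. All nontrivial complex line bundles over $\mathbb{CP}^\ell$ have the same angle $2\pi\ell/(2\ell+1)$, whatever their degree.

## 5. Sharp bounds in higher rank

### 5.1 The smallest nonzero floor

For nontrivial $E$, let $j\le d$ be the least integer such that $E$ is nontrivial over the $j$-skeleton of a triangulation. By cellular approximation, $j$ does not depend on the triangulation.

**Theorem 4 (Gap).** *Let $E$ be nontrivial.*

*(i) We have $\Delta_*(E)^2\ge2+2/\min(j,k)$. The value $\Delta_*(E)^2=2+2/k$ can occur only for $k\in\{1,2,4,8\}$.*

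*(ii) We have $\Delta_*(E)^2\ge2+c/\log^2(2k)$.*

*(iii) For every $d$ divisible by $8$, some bundle $E'$ of rank $k=2^{d/2-1}$ over $S^d$ satisfies*
$$
\Delta_*(E')^2=2+\frac2d=2+\frac1{\log_2(2k)}.
$$

Hence $\sqrt2$ is the best lower bound valid for all nontrivial bundles. Coming within $\varepsilon$ of it requires $d\gtrsim1/\varepsilon$ and $\log(2k)\gtrsim1/\sqrt\varepsilon$.

*Proof sketch.* A partition-of-unity average of local frames must be singular somewhere. Following one null vector gives the inequality in (i). For (ii), the frames yield involutions that nearly anticommute near that vector, and we use them to store many bits in dimension $2k$. Full proofs are in Appendices D and E.

### 5.2 Spheres and four-manifolds

**Theorem 5 (Exact values).** *(i) The floor of $TS^d$ is zero for $d=1,3,7$, and*
$$
\Delta_*(TS^2)=\sqrt3,\qquad\Delta_*(TS^4)=\sqrt{5/2},\qquad\Delta_*(TS^8)=3/2.
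$$
*For every other $d$ it exceeds $\sqrt{2+2/d}$. It is at most $\sqrt{5/2}$ for $d=5,6$, and at most $3/2$ for $d\ge9$.*

*(ii) Every nontrivial spin bundle of rank at least four over a closed connected four-manifold has floor $\sqrt{5/2}$.*

Part (ii) covers the tangent bundles of $S^2\times S^2$ and of a K3 surface.

## 6. Applications

### 6.1 Transported means

Let $X_1,\dots,X_n$ be i.i.d. with law $\mu$, and let $s$ be a measurable section with $\|s\|\le B$. For a measurable choice $P$ of minimizing geodesics, write as in [1]
$$
\bar Y_n^{(P)}=\frac1n\sum_iP_{X_i\to x_0}s(X_i),\qquad m^{(P)}=\mathbb E\bar Y_n^{(P)}.
$$

**Corollary 1 (Optimal worst-case error).** *For every $n$,*
$$
B\Delta_*(E)\le\inf_{g,\nabla,x_0}\ \sup_{\mu,s,P,\widetilde P}\mathbb E\big\|\bar Y_n^{(P)}-m^{(\widetilde P)}\big\|\le B\Delta_*(E)+\frac B{\sqrt n}.
$$
*Moreover, for every geometry and every $\varepsilon>0$, there are a smooth section bounded by $B$ and two laws with smooth densities whose transported means differ by at least $B\Delta_*(E)-\varepsilon$. Both laws are supported off the cut locus of $x_0$, in a single ball of radius $\varepsilon$.*

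So the floor matters even when ties have probability zero. It then appears as sensitivity to small errors in location.

### 6.2 Sphere example

The round metric on $S^2$ has ambiguity $2$. The optimum is attained without giving up the Levi–Civita connection.

**Proposition 1 (Levi–Civita transport on surfaces).** *(i) The minimum of $\Delta(g,\nabla^g,x_0)$ over smooth metrics and reference points on $S^2$ is $\sqrt3$. It is attained by a regular octahedron with slightly rounded vertices.*

*(ii) Every closed connected oriented Riemannian surface other than a torus has two minimizing geodesics with common endpoints whose transports differ by an angle of at least $4\pi/5$.*

## 7. Comparison with Related Works

| Framework | Setting | Result |
|---|---|---|
| Das–Snášel [1] | Fixed metric and connection | Local curvature bounds on the bias |
| Dubins–Schwarz [2]; [3–5] | Finite group symmetry | Lower bounds on discontinuity |
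| [7–10] | The circle | Critical scales and their equivariant topology |
| **This work** | All bundles, with the geometry optimized | Realization by geodesics, quantization in every rank, polylogarithmic gap, exact values |

## 8. Conclusion

Once the geometry is optimized, the holonomy floor depends only on the topology of the bundle and lies in a finite set determined by dimension and rank. It is either zero or larger than $\sqrt2$.

**Limitations and outlook.** The geometries constructed for Theorem 1 may have very large curvature. All our lower bounds apply to Levi–Civita connections, but we prove sharpness within that class only on $S^2$. We have not determined $\Delta_*(TS^d)$ for $d=5,6$ or $d\ge9$. Theorem 4 also leaves the exponent of the logarithm between one and two.

## Impact Statement

This work is theoretical. It identifies limits on alignment procedures that further training or data cannot remove.

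## References

1. S. Das, V. Snášel. Sharp concentration bounds for bundle-valued statistics on manifolds. arXiv:2607.10592.
2. L. Dubins, G. Schwarz. Equidiscontinuity of Borsuk–Ulam functions. *Pacific J. Math.* 95 (1981).
3. H. Adams et al. Gromov–Hausdorff distances, Borsuk–Ulam theorems, and Vietoris–Rips complexes. arXiv:2301.00246.
4. S. Lim, F. Mémoli. The G-Gromov–Hausdorff distance and equivariant topology. arXiv:2506.15414.
5. H. Adams, F. Frick, M. Harrison, N. Sadovek, M. Superdock. Quantifying discontinuity. arXiv:2511.07636.
6. L. Scoccola, J. A. Perea. Approximate and discrete Euclidean vector bundles. arXiv:2104.07563.
7. M. Adamaszek, H. Adams. The Vietoris–Rips complexes of a circle. *Pacific J. Math.* 290 (2017).
8. H. Adams, J. Bush, F. Frick. Metric thickenings, Borsuk–Ulam theorems, and orbitopes. *Mathematika* 66 (2020).
9. F. Mémoli, Z. Smith. Embedding-projection correspondences for the estimation of the Gromov–Hausdorff distance. arXiv:2407.03295.
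10. H. Adams, E. Lagoda, M. Moy, N. Sadovek, A. De Saha. Persistent equivariant cohomology. arXiv:2408.17331.
11. M. Katz. The filling radius of two-point homogeneous spaces. *J. Differential Geom.* 18 (1983).
12. M. Katz. Diameter-extremal subsets of spheres. *Discrete Comput. Geom.* 4 (1989).
13. J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18 (2007).
14. A. Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.
15. W. Slofstra. Lower bounds on the entanglement needed to play XOR non-local games. *J. Math. Phys.* 52 (2011).
16. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
17. P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
18. J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8 (2015).
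19. M. F. Atiyah, R. Bott, A. Shapiro. Clifford modules. *Topology* 3, suppl. 1 (1964).
20. R. Bott, J. Milnor. On the parallelizability of the spheres. *Bull. Amer. Math. Soc.* 64 (1958).

---

**Appendix Roadmap.** Appendix A contains two lemmas on multiframes. Appendix B proves Theorem 1, after which we work with $\omega$ in place of $\Delta_*$. Appendix C proves Theorems 2 and 3. Appendix D proves the lower bounds in Theorem 4, and Appendix E gives the constructions for Theorems 4 and 5. Appendix F proves the results of Section 6.

## A. Preliminaries

**Lemma 1 (Local smoothing).** *If $w(\mathcal C)<r$, then $\mathcal C$ has an open neighborhood $W$ in which any two frames over the same point are less than $r$ apart. For every sufficiently fine smooth triangulation, each vertex $i$ has a smooth frame field $e_i$, with values in $W$, on a neighborhood of its closed star.*

*Proof.* If no such $W$ existed, compactness would give two frames of $\mathcal C$ in one fiber at distance at least $r$. A smooth local frame field through a point of $\mathcal C$ stays in $W$ nearby. The domains of these fields cover $M$, and a Lebesgue number for this cover gives the second claim. ∎

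We write $\phi_i$ for the barycentric coordinates of the triangulation.

**Lemma 2 (Orientation).** *If $w(\mathcal C)<2$, all frames of $\mathcal C$ are positive for a single orientation of $E$. Conversely, if $E$ is orientable, then $\omega(E)<2$.*

*Proof.* Orthogonal matrices satisfy $\|U-U'\|=2$ exactly when $\det(U+U')=0$. This holds whenever their determinants differ. So if $w(\mathcal C)<2$, the image of $\mathcal C$ in the orientation cover is compact and meets each fiber once. It is therefore a continuous section.

For the converse, cover $M$ by finitely many compact sets $D_a\subset\operatorname{int}D_a'$, with oriented trivializations over the compact sets $D_a'$. Suppose a compact set $\mathcal C$ of positive frames, of width less than $2$, covers $D_1\cup\dots\cup D_{a-1}$. Choose a finite $\varepsilon$-net $\mathcal N\subset SO(k)$, and put
$$
\mathcal C'=\{(x,U)\in D_a'\times\mathcal N:\ \|U-U'\|\le\varepsilon\text{ for some }(x,U')\in\mathcal C\}.
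$$
For each $U\in\mathcal N$, the function $\det(\,\cdot+U)$ is analytic and not identically zero on the connected group $SO(k)$. Hence some $U_0\in SO(k)$ has distance less than $2$ from every point of $\mathcal N$. For small $\varepsilon$, the compact set
$$
\mathcal C|_{M\setminus\operatorname{int}D_a'}\ \cup\ \mathcal C'\ \cup\ (D_a\times\{U_0\})
$$
has width less than $2$ and covers $D_1\cup\dots\cup D_a$. Induction finishes the proof. ∎

## B. Geometric realization: proof of Theorem 1

Transport a fixed frame at $x_0$ along all minimizing geodesics issuing from $x_0$. Limits of minimizing geodesics are minimizing, so the result is a multiframe. Its width is $\Delta(g,\nabla,x_0)$, and hence $\Delta_*\ge\omega$.

For the converse we may assume $\omega<2$. Fix $\omega<r<r'<2$, a point $x_0$, a metric $g_0$ and a metric connection $\nabla^0$.

*Step 1: A smooth frame on a connected dense set.* Apply Lemma 1 at level $r$, with $x_0$ interior to a $d$-simplex. Give each $d$-simplex $\sigma$ the frame field $e_\sigma$ of one of its vertices.

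For each facet $\sigma\cap\sigma'$, choose a small ball around an interior point of the facet. Take the closures of these balls disjoint, each contained in $\operatorname{int}(\sigma\cup\sigma')$ and in the domains of both fields. Since $r<2$, on this ball we have $e_{\sigma'}=e_\sigma\exp\xi$, with $\xi$ smooth, skew and of norm less than $\pi$. The arc $\{e_\sigma\exp(t\xi):0\le t\le1\}$ has diameter $2\sin(\|\xi\|/2)<r$.

Choose a smooth $\beta$ with values in $[0,1]$, compactly supported in the ball and equal to $1$ near its center. Within the ball define
$$
f=e_\sigma\exp(\beta\xi/2)\ \text{ on }\operatorname{int}\sigma,\qquad f=e_{\sigma'}\exp(-\beta\xi/2)\ \text{ on }\operatorname{int}\sigma'.
$$
Near the center the two formulas agree, so $f$ extends smoothly across the facet there. Outside the balls put $f=e_\sigma$ on $\operatorname{int}\sigma$.

Thus $f$ is a smooth frame field on an open dense set $O\ni x_0$. This set is connected because the dual graph of the triangulation is connected. Over any point, the limiting values of $f$ lie on one of the arcs above or among the $e_\sigma$. So the closure $\mathcal C'$ of the graph of $f$ has width at most $r$.

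*Step 2: A dense path.* Let $W'$ be a neighborhood of $\mathcal C'$ given by Lemma 1 at level $r'$. By compactness there is $\eta>0$ such that $\nabla^0$-transport along curves of $g_0$-length at most $\eta$ keeps $\mathcal C'$ inside $W'$.

Choose a piecewise smooth path $K\subset O$ starting at $x_0$ such that $u=\operatorname{dist}_{g_0}(\cdot,K)\le\eta$ on $M$. On $O$, let $\nabla^0+\alpha$ be the metric connection for which $f$ is parallel. Fix $\delta_0>0$ with $\{u\le\delta_0\}\subset O$, and let $a$ bound $\|\alpha\|$ on that set.

*Step 3: The connection and the metric.* Let $0<4\delta<\delta_0$. Choose a smooth $\chi:M\to[0,1]$ equal to $1$ on $\{u\le3\delta\}$ and to $0$ on $\{u\ge4\delta\}$. Set
$$
\nabla=\nabla^0+\chi\alpha,\qquad g=h^2g_0.
$$
Here $h:M\to(0,1]$ is smooth, equals $1$ on $\{u\ge\delta\}$, and is so small on $K$ that $K$ has $g$-length at most $\delta$. Then
$$
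|\operatorname{dist}_g(x_0,z)-u(z)|\le\delta\qquad(z\in M).\tag{1}
$$
For the upper bound, follow $K$ and then a shortest $g_0$-segment to $z$. For the lower bound, any path to $z$ has length at least $u(z)-\delta$ after its last visit to $\{u\le\delta\}$.

*Step 4: Transport along minimizing geodesics.* Let $\gamma:[0,T]\to M$ be a unit-speed $g$-minimizing geodesic from $x_0$. By (1), $T\le\eta+\delta$ and $|u(\gamma(t))-t|\le\delta$.

For $t\le2\delta$ we have $u\le3\delta$, so $\nabla$ transports $f(x_0)$ to $f(\gamma(t))\in\mathcal C'$. For $t\ge2\delta$ we have $h=1$, so the rest of $\gamma$, if any, has $g_0$-length at most $\eta$. Along this remainder, $\chi\alpha$ vanishes once $t\ge5\delta$. Both connections are metric, so their transports along it differ by at most $\int\|\chi\alpha(\dot\gamma)\|\,dt\le3a\delta$.

The final frame is therefore within $3a\delta$ of a frame of $W'$ in the same fiber. Hence $\Delta(g,\nabla,x_0)\le r'+6a\delta$. Let $\delta\to0$, and then $r'\to\omega$. ∎

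## C. Quantization

### C.1 Proof of Theorem 2

The statement about the value $2$ is Lemma 2. A trivial bundle has a multiframe of width zero, and the converse follows from Theorem 4(i), which is proved independently below. It remains to prove finiteness and algebraicity.

*Step 1: Stationary configurations.* For $U=(U_0,\dots,U_d)\in O(k)^{d+1}$ and an index $a=(i,l,v)$ with $|v|=1$, put
$$
\psi_a(U)=|(U_i-U_l)v|^2,\qquad\Psi(U)=\max_a\psi_a(U).
$$
For a tuple $X$ of skew matrices, let $D\psi_a(U)X$ be the derivative at $s=0$ along $(U_i\exp(sX_i))_i$. Call $a$ *active* if $\psi_a(U)=\Psi(U)$. Call $U$ *stationary* if no $X$ makes $D\psi_a(U)X<0$ for all active $a$.

By the Tarski–Seidenberg theorem [16], the set $\mathcal V$ of values of $\Psi$ at stationary tuples is semialgebraic and defined over $\mathbb Q$. Suppose it contains an interval. By semialgebraic choice, and because semialgebraic curves are piecewise $C^1$, there is a $C^1$ curve $U(t)$ of stationary tuples with $\Psi(U(t))=t$ on an open subinterval.

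If $a$ is active at $t_0$, then $\psi_a(U(t))\le t$ with equality at $t_0$, so its derivative there is $1$. Reversing the curve contradicts stationarity. Thus $\mathcal V$ is finite. Being defined over $\mathbb Q$, it consists of algebraic numbers.

*Step 2: Uniform descent.* Suppose $R=\omega(E)^2\notin\mathcal V$. For $\eta>0$, let $\mathcal O_\eta$ be the set of $U$ for which some $X$ with all $\|X_i\|\le1$ satisfies
$$
\min\{\psi_a(U)-R,\ D\psi_a(U)X\}<-\eta\quad\text{for every }a.\tag{2}
$$
The index set is compact. Hence the sets $\mathcal O_\eta$ are open, and they cover the compact set $\{\Psi\le R\}$. They increase as $\eta$ decreases, so one of them contains $\{\Psi\le R+\eta'\}$ for all sufficiently small $\eta'>0$. Fix that $\eta$.

For fixed $U$, condition (2) is convex in $X$. It is also invariant under a common left multiplication of the $U_i$, so it makes sense for frames in a fiber of $E$.

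*Step 3: Global descent.* Apply Lemma 1 with $r^2=R+\eta'$. The closed sets $F_i=\{\phi_i\ge1/(d+1)\}$ cover $M$, and $I(x)=\{i:x\in F_i\}$ has at most $d+1$ elements.

At each $x$, choose matrices satisfying (2) for the frames $e_i(x)$, $i\in I(x)$. If there are fewer than $d+1$ frames, repeat some and then discard the repetitions. Put $X_i=0$ for $i\notin I(x)$. The same matrices work at all nearby $x'$, since $I(x')\subset I(x)$. By convexity, a partition of unity gives continuous skew matrices $X_i(x)$, of norm at most one, satisfying (2) for the frames indexed by $I(x)$ at every $x$.

The graphs of $e_i\exp(sX_i)$ over the $F_i$ form a multiframe. By Taylor's formula its squared width is at most
$$
\max\{R-\eta+Cs,\ R+\eta'-\eta s+Cs^2\}.
$$
Choosing first $s$ and then $\eta'$ small makes this less than $R$, a contradiction. So $\omega(E)^2\in\mathcal V$. ∎

### C.2 Proof of Theorem 3

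Positive frames of $L$ correspond to unit vectors, and the operator distance becomes the chordal distance. Chordal distance $2\cos(\pi/2N)$ corresponds to the angle $\pi-\pi/N$.

*Step 1: Upper bound.* Let $(\sigma_1,\sigma_3,\dots,\sigma_N)$ be a nowhere vanishing section of $V_N$. On the unit circle of $L_x$ define
$$
p_x(e)=\sum_{a=1,3,\dots,N}\operatorname{Re}\langle\sigma_a(x),e^{\otimes a}\rangle.
$$
This is a nonzero trigonometric polynomial of degree at most $N$, with $p_x(-e)=-p_x(e)$. Its maximizers, taken over all $x$, form a multiframe.

The Bernstein–Szegő inequality [17] states that $p'^2+N^2p^2\le N^2\|p\|_\infty^2$ for real trigonometric polynomials of degree at most $N$. So $\arccos(p/\|p\|_\infty)$ is $N$-Lipschitz, and a maximum and a minimum of $p_x$ are at least $\pi/N$ apart. If $e,e'$ are maximizers, then $-e'$ is a minimizer. The angle between $e$ and $e'$ is thus at most $\pi-\pi/N$.

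*Step 2: Lower bound.* Let $N=N(L)\ge3$, and suppose $\omega(L)<2\cos(\pi/2N)$. Lemmas 1 and 2 give unit fields $e_i$ whose pairwise angles are less than $\pi-\pi/N$. Consider the section
$$
\sigma=\sum_i\phi_i\,(e_i,e_i^{\otimes3},\dots,e_i^{\otimes(N-2)})
$$
of $V_{N-2}$. Fix $x$ and let $A=\{e_i(x):\phi_i(x)>0\}$. The sets $A$ and $-A$ are more than $\pi/N$ apart.

Traverse a half-circle from a point of $A$ to its antipode. The points encountered switch between $A$ and $-A$ an odd number $\nu$ of times. Each switch crosses a gap longer than $\pi/N$, so $\nu\le N-2$.

Choose an angle $t_a$ in each of these gaps. For a suitable sign, $p(t)=\pm\prod_{a=1}^\nu\sin(t-t_a)$ is positive on $A$. It has only odd frequencies, all at most $N-2$. Therefore $\sum_i\phi_i(x)p(e_i(x))>0$ is the value of a real linear functional at $\sigma(x)$. So $\sigma$ vanishes nowhere, contradicting the minimality of $N$.

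*Step 3: Chern classes.* The Euler class of $V_{2\ell-1}$ is $1\cdot3\cdots(2\ell-1)\,c_1(L)^\ell$. If it is nonzero, then $N(L)\ge2\ell+1$. For $d=2\ell$ this matches the dimensional upper bound. ∎

## D. Lower bounds

**Lemma 3 (A singular average).** *Let $E$ be nontrivial and $q=\min(j,k)$. There are $U_0,\dots,U_q\in O(k)$ with $\|U_i-U_l\|\le\omega(E)$, and probability weights $p_i$, such that $\sum_ip_iU_i$ is singular.*

*Proof.* Apply Lemma 1 with $r>\omega(E)$. The map $\sum_i\phi_ie_i$ cannot be invertible on the whole $j$-skeleton. So at some point a convex combination of at most $j+1$ frames annihilates a unit vector $v$. By Carathéodory's theorem, applied to the vectors $e_iv$, at most $q+1$ frames are needed. Repeat frames if necessary, let $r\downarrow\omega(E)$, and pass to a convergent subsequence. ∎

### D.1 Proof of Theorem 4(i)

For a unit vector $v$ in $\mathcal K=\ker\sum_ip_iU_i$,
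$$
2=\sum_{i,l}p_ip_l|(U_i-U_l)v|^2\le\omega^2\Big(1-\sum_ip_i^2\Big)\le\omega^2\frac q{q+1}.\tag{3}
$$
This is Jung's argument, and it gives the inequality.

Now suppose $\omega^2=2+2/k$. Then $q=k$ and equality holds throughout (3). The weights are equal, and every nonzero $v\in\mathcal K$ is a top singular vector of each $U_i-U_l$ with $i\ne l$. Hence
$$
(U_i^\top U_l+U_l^\top U_i)v=-\tfrac2kv\qquad(i\ne l,\ v\in\mathcal K).\tag{4}
$$
Let $A=\sum_lU_l$. Summing (4) over $l\ne i$ and adding $2v$ gives $(U_i^\top A+A^\top U_i)v=0$. Thus $U_i\mathcal K\subset\mathcal K'=\ker A^\top$, and $\dim\mathcal K'=\dim\mathcal K$.

If $\sum_ia_i=0$, then (4) also gives
$$
\Big|\sum_ia_iU_iv\Big|^2=(1+1/k)\,|a|^2|v|^2.
$$
After rescaling, we obtain a bilinear map $\mathbb R^k\times\mathcal K\to\mathcal K'$ that multiplies norms. Fixing $v\ne0$ shows that $\dim\mathcal K'\ge k$, so both kernels have dimension $k$. By Hurwitz's theorem on composition of quadratic forms, such a map exists only for $k=1,2,4,8$. ∎

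### D.2 Proof of Theorem 4(ii)

Write $\omega^2=2+2\lambda^2$, where $0<\lambda\le1$. We must show that $\lambda\ge c/\log(2k)$.

Draw $U$ from the distribution in Lemma 3, and define on $\mathbb C^{2k}$
$$
\Gamma=\begin{pmatrix}0&U^\top\\U&0\end{pmatrix},\qquad H=\mathbb E\Gamma,\qquad\Phi(X)=\mathbb E\,\Gamma X\Gamma.
$$
Each $\Gamma$ is a Hermitian involution, and $H$ is singular. Write $\{A,A'\}=AA'+A'A$. Any two possible values $G,G'$ of $\Gamma$ satisfy
$$
\{G,G'\}=2-(G-G')^2\ge-2\lambda^2.\tag{5}
$$
For a random matrix $Y$ put $\|Y\|_*^2=\|\mathbb EY^*Y\|$. If $A$ is a random contraction and $X$ is a deterministic contraction, then
$$
\|AYX\|_*\le\|Y\|_*,\qquad\|\mathbb EY^*AY'\|\le\|Y\|_*\|Y'\|_*.\tag{6}
$$

*Step 1: An almost invariant cutoff near $\ker H$.* Let
$$
T=\lambda(H+i\lambda)^{-1},\qquad\Pi=T^*T=\frac{T^*-T}{2i}=\frac{\lambda^2}{H^2+\lambda^2}.
$$
Both are contractions, and $\|H\Pi\|\le\lambda/2$. Consider the Hermitian matrix
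$$
Q=T^*\Gamma+\Gamma T=\lambda^{-1}T^*\{\Gamma,H\}T.
$$
The first expression gives $\|Q\|\le2$. The second gives $\mathbb EQ=2H^2\Pi/\lambda\le2\lambda$ and, by (5), $Q\ge-2\lambda$. Hence $|Q|\le Q+4\lambda$ and $\mathbb E|Q|\le6\lambda$. The same bounds hold for $Q'=\Gamma Q\Gamma=T\Gamma+\Gamma T^*$, by exchanging $T$ and $T^*$.

Put $D=\Gamma\Pi\Gamma-\Pi$. Then $2iD=\Gamma Q-Q\Gamma=\Gamma(Q-Q')$. It follows that
$$
|\langle v,Dv\rangle|\le|\langle\Gamma v,Qv\rangle|\le\tfrac12\langle v,(|Q|+|Q'|)v\rangle,
$$
$$
D^2=\tfrac14(Q-Q')^2\le\tfrac12(Q^2+Q'^2)\le|Q|+|Q'|.
$$
Taking expectations,
$$
\|\Phi(\Pi)-\Pi\|=\|\mathbb ED\|\le6\lambda,\qquad\|D\|_*^2\le12\lambda.\tag{7}
$$

*Step 2: Almost invariant observables.* Fix a possible value $G$ of $\Gamma$. Put $S=\{G,\Gamma\}$ and $F=\Gamma S=\Gamma G\Gamma+G$. Since $S$ commutes with $\Gamma$, we have $\pm F\le|S|$ and $F^2=S^2\le2|S|$. By (5),
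$$
\mathbb E\,\Pi|S|\Pi\le\Pi\{G,H\}\Pi+4\lambda^2\le5\lambda.
$$
Therefore
$$
\|\mathbb E\,\Pi F\Pi\|\le5\lambda,\qquad\|F\Pi\|_*^2=\|S\Pi\|_*^2\le10\lambda.\tag{8}
$$
Let $X_G=\Pi G\Pi$, and consider the Hermitian matrix $Y_G=\Gamma X_G\Gamma+X_G$. Expanding $\Gamma X_G\Gamma=(\Pi+D)(F-G)(\Pi+D)$ gives
$$
Y_G=\Pi F\Pi-DG\Pi-\Pi GD+DF\Pi+\Pi FD+D(F-G)D.
$$
By (6)–(8), $\|\mathbb EY_G\|\le C\lambda$ and $\|Y_G\|_*^2\le C\lambda$.

For fixed $G,G'$, let $R(G,G')$ be the Hermitian part of $iX_GX_{G'}$. It is a contraction. The identity
$$
\Gamma X_GX_{G'}\Gamma-X_GX_{G'}=Y_GY_{G'}-Y_GX_{G'}-X_GY_{G'}
$$
and (6) give
$$
\|\Phi(R(G,G'))-R(G,G')\|\le C\lambda.\tag{9}
$$

*Step 3: Storing bits.* Let $t=\lceil8\log(2k)\rceil$. For $a=1,\dots,t$, draw copies $G_a,G_a'$ of $\Gamma$ and uniform signs $b_a$, all independently. Put
$$
Z_a=iG_aG_a',\qquad A_a=\tfrac12(1+b_aZ_a),\qquad A_a'=\tfrac12G_a(1-b_aZ_a).
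$$
Since $Z_a$ is unitary, $A_a^*A_a+A_a'^*A_a'=1$. Let $\rho_0$ be the projection onto a unit vector of $\ker H$, and define
$$
\rho_a=A_a\rho_{a-1}A_a^*+A_a'\rho_{a-1}A_a'^*.
$$
These matrices are positive semidefinite and have trace one. Averaging first over $b_a$ shows that, for fixed $X$,
$$
\mathbb E(A_a^*XA_a+A_a'^*XA_a')=\tfrac14\big(X+2\Phi(X)+\Phi^2(X)\big).
$$
The map $\Phi$ is a contraction. So whenever $X$ depends only on the first $a-1$ steps,
$$
|\mathbb E\operatorname{tr}(\rho_aX)-\mathbb E\operatorname{tr}(\rho_{a-1}X)|\le\mathbb E\|\Phi(X)-X\|.\tag{10}
$$

*Step 4: Each bit can be read when it is stored.* Write $\|X\|_\rho^2=\operatorname{tr}(\rho X^*X)$. Since $\operatorname{tr}(\rho_0\Pi)=1$, inequalities (7) and (10) give
$$
\mathbb E\|1-\Pi\|_{\rho_a}^2\le\mathbb E\operatorname{tr}(\rho_a(1-\Pi))\le6t\lambda.\tag{11}
$$
Reversing $b_a$ replaces $\rho_a$ by $G_a\rho_aG_a$. These two matrices therefore have the same law, and $\mathbb E\|(1-\Pi)G_a\|_{\rho_a}^2\le6t\lambda$ as well.

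With $S_a=\{G_a,G_a'\}$, direct multiplication gives
$$
(Z_a-b_a)A_a=\tfrac i2b_aZ_aS_a,\qquad(Z_a-b_a)A_a'=\tfrac i2G_aS_a.
$$
The matrix $S_a$ is independent of $\rho_{a-1}$. Splitting it as $S_a\Pi+S_a(1-\Pi)$ and using (8) and (11),
$$
\mathbb E\|Z_a-b_a\|_{\rho_a}^2=\tfrac12\mathbb E\|S_a\|_{\rho_{a-1}}^2\le Ct\lambda.
$$
Next, $X_GX_{G'}=(\Pi^2G\Pi)^*(G'\Pi)$, so the Cauchy–Schwarz inequality gives
$$
|\operatorname{tr}(\rho(X_GX_{G'}-GG'))|\le2\|1-\Pi\|_\rho+2\|(1-\Pi)G\|_\rho.
$$
With $R_a=R(G_a,G_a')$, these estimates combine to
$$
\mathbb E\,b_a\operatorname{tr}(\rho_aR_a)\ge1-C\sqrt{t\lambda}.
$$

*Step 5: The dimension bound.* Apply (9) and (10) to $X=b_aR_a$ at each step after $a$. This gives
$$
\mathbb E\,b_a\operatorname{tr}(\rho_tR_a)\ge1-C\sqrt{t\lambda}-Ct\lambda\qquad(1\le a\le t).
$$
For fixed Hermitian contractions $R_1,\dots,R_t$ of size $2k$, the matrix Rademacher inequality [18, Theorem 4.6.1] states that $\mathbb E\lambda_{\max}(\sum_ab_aR_a)\le\sqrt{2t\log(2k)}$. Our $R_a$ are independent of the signs, so it applies conditionally. Averaging over $a$,
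$$
1-C\sqrt{t\lambda}-Ct\lambda\le\frac1t\,\mathbb E\lambda_{\max}\Big(\sum_ab_aR_a\Big)\le\frac12.
$$
Hence $t\lambda\ge c$, as required. ∎

## E. Constructions

**Lemma 4 (Filling a singularity).** *Let $\Sigma\subset M$ be a closed submanifold with a tubular neighborhood $\Sigma\times\{z\in\mathbb R^q:|z|\le1\}$. Over this tube, identify $E$ isometrically with the pullback of $E|_\Sigma$. Let $f$ be a continuous frame field on $M\setminus\Sigma$, written $f(y,t,u)$ at $z=tu$ with $|u|=1$. Suppose $f(y,t,u)$ extends continuously to $t=0$, and*
$$
\|f(y,0,u)-f(y,0,u')\|\le|u-u'|.
$$
*Then $\omega(E)^2\le2+2/q$.*

*Proof.* Let $v_0,\dots,v_q$ be the vertices of a regular simplex inscribed in $S^{q-1}$, so that $|v_i-v_l|^2=2+2/q$ for $i\ne l$. Fix a small $\delta>0$, and keep $f$ outside $\{t<\delta\}$. For $t=s\delta$ with $0\le s\le1$, place over $(y,tu)$ the frames
$$
f(y,t,u_i),\qquad u_i=\frac{(1-s)v_i+su}{|(1-s)v_i+su|},
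$$
for all $i$ that maximize $\langle u,v_i\rangle$. Over $\Sigma$ this gives all the frames $f(y,0,v_i)$, and at $t=\delta$ it gives $f$. The result is a multiframe.

The maximal inner product is nonnegative. So for two maximizing indices the denominators are equal, positive and at least $1-s$. Hence $|u_i-u_l|\le|v_i-v_l|$. By uniform continuity the width is at most $\sqrt{2+2/q}+o(1)$ as $\delta\to0$. ∎

### E.1 Proof of Theorem 4(iii)

When $8$ divides $d$, the two real half-spin modules have dimension $2^{d/2-1}$. Clifford multiplication by $u\in S^{d-1}$ is an isometry between them and is linear in $u$. The bundle with this clutching function generates $\widetilde{KO}(S^d)\cong\mathbb Z$ [19], so it is nontrivial.

This bundle has a frame field off one point whose singularity is the clutching function. Lemma 4 with $q=d$ gives the upper bound, and Theorem 4(i) gives the lower bound. ∎

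### E.2 Proof of Theorem 5

*(i)* The bundle $TS^d$ is trivial exactly for $d=1,3,7$ [20]. Otherwise $j=k=d$, and Theorem 4(i) gives the lower bounds, including their strictness. It remains to show that $\omega(TS^d)^2\le2+2/q$ whenever $q\in\{2,4,8\}$ and $q\le d$.

Let $\mathbb K$ be the complex numbers, quaternions or octonions, of real dimension $q$. Write points of $S^d\subset\mathbb K\oplus\mathbb R^{d+1-q}$ as $(u\sin t,\,y\cos t)$, with $u,y$ unit vectors and $0\le t\le\pi/2$. For $t>0$ and $(a,b)\in\operatorname{Im}\mathbb K\oplus\mathbb R^{d+1-q}\cong\mathbb R^d$, define
$$
f(y,t,u)(a,b)=\big(ua-\langle b,y\rangle u\cos t,\ \ b-(1-\sin t)\langle b,y\rangle y\big).
$$
This sends $\operatorname{Im}\mathbb K$ isometrically onto $u^\perp$, fixes $y^\perp$, and sends $y$ to $-\partial_t$. So it is a tangent frame. At $t=\pi/2$ it equals $(ua,b)$, which does not depend on $y$. Thus $f$ is continuous off $\Sigma=\{t=0\}$.

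At $t=0$, changing $u$ to $u'$ changes the value by a vector of norm
$$
|u-u'|\,|a-\langle b,y\rangle|\le|u-u'|\,|(a,b)|.
$$
Lemma 4 now applies.

*(ii)* Since $j\le4$, the lower bound follows from Theorem 4(i). A spin bundle of rank at least four is trivial over any three-dimensional complex, hence over the complement of an open ball in $M$. On the boundary of the ball, such a trivialization defines a class in $\pi_3(SO(k))$.

For $k\ge4$ this group is generated by left and right multiplication by a unit quaternion $u$, acting on $\mathbb R^4\subset\mathbb R^k$. The inverse classes are given by multiplication by $\bar u$. Writing our class as a sum of these, we extend the frame field over the ball minus finitely many points, with one of the four maps as the singularity at each. All four are $1$-Lipschitz in $u$, so Lemma 4 applies with $q=4$. ∎

## F. Proofs of the applications

### F.1 Proof of Corollary 1

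Fix the geometry and write $\Delta=\Delta(g,\nabla,x_0)$. The upper bound follows from $\mathbb E\|\bar Y_n^{(P)}-m^{(P)}\|^2\le B^2/n$ and $\|m^{(P)}-m^{(\widetilde P)}\|\le B\Delta$.

For the lower bound, choose $x,\gamma,\gamma'$ and a unit vector $v\in E_x$ with $|(P_\gamma-P_{\gamma'})v|=\Delta$. Take $\mu=\delta_x$ and a smooth section with $\|s\|\le B$ and $s(x)=Bv$. Rules that select $\gamma$ and $\gamma'$ give error exactly $B\Delta$.

For the last claim we may assume $\Delta>0$. Interior points of $\gamma$ and $\gamma'$ lie outside the cut locus of $x_0$, and transport to $x_0$ is continuous near them. Take one such point on each geodesic, close to $x$, and concentrate a smooth density near each. ∎

### F.2 Proof of Proposition 1

*(i)* The lower bound is Theorem 3. The surface of a regular octahedron is flat except at six vertices, each of angle defect $2\pi/3$. Choose a nonvertex $x_0$ with a unique shortest path to each vertex. Almost every point qualifies, since the distance functions are differentiable almost everywhere.

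Replace small neighborhoods of the vertices by smooth rotationally symmetric caps of nonnegative curvature and diameter $O(\delta)$. Each cap has total curvature $2\pi/3$. We claim that $\Delta\le\sqrt3$ for all small $\delta$.

Otherwise, along a sequence $\delta\to0$, there are pairs of minimizing geodesics from $x_0$ to a common endpoint whose holonomy angle exceeds $2\pi/3$. A subsequence converges to two shortest paths on the octahedron, ending at a point $x$. These paths have no vertex in their interiors, because the cone angles are less than $2\pi$.

If $x$ is not a vertex, the geodesics eventually avoid all caps. Their holonomy is then a rotation by a multiple of $2\pi/3$, so its angle is $0$ or $2\pi/3$.

If $x$ is a vertex, the two limiting paths coincide. The geodesics then eventually lie in a topological disc that contains one cap and meets no other. Distinct minimizing geodesics with common endpoints are otherwise disjoint, so they bound a region inside this disc. Their holonomy angle is the total curvature of that region, which lies in $[0,2\pi/3]$.

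Both cases give a contradiction.

*(ii)* Over $M\times M$, consider the complex line bundle with fiber $\operatorname{Hom}_{\mathbb C}(T_xM,T_yM)$. The transports along minimizing geodesics form a multiframe of this bundle. Its Chern class satisfies $\int c_1^2=-2\chi(M)^2\ne0$. By Theorems 1 and 3, the width is at least $2\cos(\pi/10)$, which corresponds to the angle $4\pi/5$. ∎
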